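# Wasserstein Control Forces Zero-Flow Discrepancies to Saturate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-flow discrepancies compare two distributions on $\mathbb R^d$ by regressing the displacement between independent samples on an intermediate state. The midpoint version equals the squared Wasserstein distance on translations. The Zero-Flow Discrepancy (ZFD) dominates $W_1^2$ on all pairs. We ask whether some state gives both properties up to dimension-free constants, and prove that none does. Whatever the interpolant, time distribution or noise, Wasserstein control forces a discrepancy of order $d$, the largest possible, between two well-conditioned Gaussians at distance at most one. For ZFD we identify the mechanism and the resulting value: in high dimension the state reveals the random time flip, and ZFD becomes the kinetic energy of the unflipped flow. Over concentrated models with a free scale, ZFD therefore has a spurious basin at no more than $\pi/4$ of the true scale. This constant is sharp.

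## 1 Introduction

A discrepancy used to evaluate or train a generative model should say how far the model is from the data. Classifier-based divergences often cannot, because they approach their maximum as soon as the two laws can be told apart (Arjovsky & Bottou, 2017). Transport distances avoid this saturation, which makes it attractive to approximate them by an ordinary regression.

Flow matching (Lipman et al., 2023; Liu et al., 2022) supplies such a regression. Wang et al. (2026a) observed that its velocity vanishes at the midpoint when the endpoint laws agree. Shlenskii et al. (2026) extended this to all times with a hidden random flip, and used the resulting divergence to train generators. Wang et al. (2026b) derived the same quantity from probability fluxes, called it ZFD, built a two-sample test on it, and proved $W_1^2\le\mathrm{ZFD}$. Later work gives a discrete analogue (Wang et al., 2026c) and minimax tests, in fixed dimension, that compare mirrored marginals (English et al., 2026).

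The Wasserstein bound suggests that ZFD measures how far mass has to move. We ask whether it does so in high dimension and, if not, whether a different construction could. To our knowledge, earlier work gives neither an obstruction that covers all constructions nor the high-dimensional value of ZFD. We give both.

- Every zero-flow regression either misses a pair of laws at distance of order $\sqrt d$, or saturates on a pair of Gaussians at distance at most one (Theorem 3.1).
- For concentrated laws of different scales, ZFD equals the flow-matching kinetic energy up to an explicit error (Proposition 4.1).
- Minimizing ZFD favors models shrunk to at most $\pi/4$ of the data scale (Theorems 4.1 and 4.2).

## 2 Background

**Flow matching.** Throughout, $X\sim p$ and $Y\sim q$ are independent with finite second moments, and $V=Y-X$. The interpolant $Z_t=(1-t)X+tY$ has law $p_t$ and velocity $\mathbf v_t(z)=\mathbb E[V\mid Z_t=z]$.

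**Zero-Flow Discrepancy.** Independently draw $t\sim\mathrm{Unif}[0,1/2]$ and a branch $B\sim\mathrm{Ber}(1/2)$, and set $\widetilde Z_t=(1-B)Z_t+BZ_{1-t}$. Wang et al. (2026b, Lemma 3.1 and Proposition 3.1) show that
$$\mathrm{ZFD}(p,q)=\mathbb E\big\|\mathbb E[V\mid \widetilde Z_t,t]\big\|^2\ \ge\ W_1^2(p,q).\tag{1}$$

**Zero-flow designs.** We keep the regression target and allow any input.

**Definition 2.1.** A *design* is a Markov kernel that generates a state $S$, in a standard Borel space, from $(X,Y)$. Its discrepancy is
$$D(p,q)=\mathbb E\big\|\mathbb E[V\mid S]\big\|^2.$$
It is a *zero-flow design* if $D(p,p)=0$ for every $p$.

Every kernel that is symmetric in $X$ and $Y$ qualifies. This includes ZFD, flipped stochastic interpolants with any time distribution, curved paths, and coordinatewise flips. It also includes the midpoint $S=Z_{1/2}$. For that design, if $q$ is the translate of $p$ by $\theta$, exchangeability gives $\mathbb E[V\mid S]=\theta$, so
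$$D(p,q)=\|\theta\|^2=W_2^2(p,q).\tag{2}$$

**Well-conditioned Gaussians.** Let $\mathcal H$ be the set of symmetric matrices with $\|H-I\|_{\rm op}\le1/2$. For $H\in\mathcal H$, write $\Sigma=H^{-1}$ and $\gamma_H=\mathcal N(0,\Sigma)$. The spectrum of $\Sigma$ lies in $[2/3,2]$. We write $\mathbb P_H$ and $\mathbb E_H$ when $p=q=\gamma_H$. Then
$$\mathbb E_H\|V\|^2\le4d,\qquad \mathbb E_H\|V\|^4\le48d^2.\tag{3}$$

## 3 From Wasserstein Control to Saturation

### 3.1 A Dichotomy for All Designs

**Theorem 3.1 (Blind or saturated).** *There are absolute constants $\varepsilon,c,C>0$ with the following property. Let $0<\delta\le1$ and $d\ge C\delta^{-12}$. Every zero-flow design on $\mathbb R^d$ satisfies at least one of the following.*

*(i) There are $H\in\mathcal H$ and a law $p$, obtained by conditioning $\gamma_H$ on a union of cubes, such that*
$$W_1^2(p,\gamma_H)\ge\varepsilon^2d\qquad\text{and}\qquad D(p,\gamma_H)\le\delta d.$$

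*(ii) There are $H\in\mathcal H$ and $\|\theta\|\le1$ such that*
$$D\big(\mathcal N(-\theta/2,\Sigma),\,\mathcal N(\theta/2,\Sigma)\big)\ge c\,\delta^{24}d.$$

By (1), ZFD escapes (i) when $\delta<\varepsilon^2$. By (2), the midpoint escapes (ii) for large $d$. Neither alternative can therefore be dropped.

**Corollary 3.1 (The price of Wasserstein control).** *For every $\lambda\ge1$ there is $c_\lambda\in(0,1]$ such that the following holds in every dimension. If a zero-flow design satisfies $W_1^2\le\lambda D$ on all pairs, then there are Gaussians $p,q$ with a common precision matrix in $\mathcal H$ such that*
$$W_2(p,q)\le1\qquad\text{and}\qquad D(p,q)\ge c_\lambda d.$$
*Moreover, some law $q'$ has $W_1(p,q')\ge c_\lambda\sqrt d/10$ and yet $D(p,q')\le D(p,q)/2$.*

Both results are proved in Appendix A.4. The order $d$ is optimal, since $D(p,q)\le\mathbb E\|V\|^2\le4d+1$ for such Gaussians.

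### 3.2 From Short Lists to Sensitive Directions

The proof has three steps, each stated for an arbitrary zero-flow design. Fix $\eta=10^{-10}$ and $\varepsilon=\eta^{3/2}/320$. Partition $\mathbb R^d$ into grid cubes of side $1/10$, and let $[X]$ be the cube containing $X$. The posterior probability of the true cube is
$$\pi_H=\mathbb P_H(X\in U\mid S)\big|_{U=[X]}.$$

First, a design is blind unless its state sometimes narrows $[X]$ down to a list of $e^{2\eta d}$ cubes.

**Lemma 3.1 (Random thinning).** *For $d$ above an absolute constant and every $H\in\mathcal H$, there is a law $p$, obtained by conditioning $\gamma_H$ on a union of cubes, with $W_1(p,\gamma_H)\ge\varepsilon\sqrt d$ and*
$$D(p,\gamma_H)\le40d\,\big(\mathbb P_H(\pi_H\ge e^{-2\eta d})+e^{-\eta d}\big)^{1/3}.$$

The proof, in Appendix A.1, is a soft-covering argument in the style of Wyner (1975) and Han & Verdú (1993).

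Such a list is still exponentially long, and its entries may point in unrelated directions. The second step finds a covariance for which learning the true entry barely changes the conditional mean of
$$T=XX^\top+YY^\top.$$

**Lemma 3.2 (Pinning by a covariance).** *Let $d\ge2$, $\alpha>0$ and $\Phi(H)=\mathbb E_H[\pi_H^\alpha]$. Suppose $\Phi\ge\phi$ on $\mathcal H$, where $\phi\ge\max(\alpha,3e^{-d})$. Then some $H\in\mathcal H$ satisfies*
$$J(H):=\mathbb E_H\Big[\pi_H^\alpha\,\big\|\mathbb E_H[T\mid S,[X]]-\mathbb E_H[T\mid S]\big\|_F^2\Big]\le4200\,\frac d\alpha\,\log\frac3\phi\ \Phi(H).$$

That a random tilt resolves a low-entropy variable is the idea behind pinning lemmas and stochastic localization (Montanari, 2008; Eldan, 2020; El Alaoui & Montanari, 2022). See Mikulincer & Piana (2024) for non-Gaussian tilts. Here the tilted pair must remain independent, identically distributed and Gaussian. Appendix A.2 achieves this by running a diffusion on the precision matrix, with a drift that cancels the leading error term.

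For this covariance the state alone must carry a direction correlated with $V$, up to sign. A small shift then reveals the sign.

**Lemma 3.3 (Sensitivity to shifts).** *Let $H\in\mathcal H$ and $Q=\mathbb E_H[VV^\top\mid S]$. If $\mathbb E_H\|Q\|_F\ge\beta d$ with $0<\beta\le1$, then some $\|\theta\|\le1$ satisfies*
$$D\big(\mathcal N(-\theta/2,\Sigma),\mathcal N(\theta/2,\Sigma)\big)\ge2^{-14}\beta^4d.$$

The proof is in Appendix A.3.

## 4 From Saturation to Shrinkage

For ZFD, saturation can be described explicitly. Write $m_p$ for the mean of $p$ and $s_p^2=\mathbb E\|X-m_p\|^2$. Let $q^\sigma$ be the dilation of $q$ by $\sigma\ge0$ about its mean.

### 4.1 The State Reveals the Branch

If the regression were told $B$, its value would be the kinetic energy
$$\mathcal A(p,q)=\mathbb E\big\|\mathbb E[V\mid\widetilde Z_t,t,B]\big\|^2=\int_0^1\mathbb E\|\mathbf v_t(Z_t)\|^2\,dt.$$
Shlenskii et al. (2026) reject this objective because it does not vanish at $p=q$, and introduce the flip to repair it. Let $L(p,q)=\mathbb E\|V\|^2-\mathcal A(p,q)$ be the minimal flow-matching loss.

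**Lemma 4.1 (Scaling).** *For all $p,q$ and $\sigma\ge0$,*
$$\mathcal A(p,q^\sigma)=\|m_p-m_q\|^2+s_p^2+\sigma^2s_q^2-\sigma L(p,q),\qquad 0\le L(p,q)\le\frac\pi2s_ps_q.$$
*The upper bound is attained by Gaussians with proportional covariances.*

A law has Poincaré constant $\kappa$ if $\operatorname{Var}f\le\kappa\,\mathbb E\|\nabla f\|^2$ for all smooth $f$.

**Proposition 4.1 (ZFD is the kinetic energy).** *If $p$ and $q$ have Poincaré constant $\kappa$ and $s_p\ne s_q$, then*
$$0\le\mathcal A(p,q)-\mathrm{ZFD}(p,q)\le\frac{72\sqrt\kappa}{|s_p-s_q|}\,(s_p^2+s_q^2).$$

Both statements are proved in Appendix A.5. The branch can be read off the norm of the state, much as the time can be inferred from a high-dimensional interpolant (Helbling et al., 2026).

Lemma 4.1 gives $\mathcal A\ge(1-\pi/4)(s_p^2+s_q^2)$. So when $\kappa=1$ and $s_p^2=d$, ZFD is of order $d$ as soon as $|s_p-s_q|$ exceeds an absolute constant.

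### 4.2 A Spurious Basin

Let $e(p,q)$ be the Bayes error for guessing $B$ from $(\widetilde Z_t,t)$. The first consequence needs no concentration.

**Theorem 4.1 (Shrinkage).** *Let $p,q$ have finite fourth moments, and suppose that $\mathrm{ZFD}(p,q)\le\mathrm{ZFD}(p,q^\sigma)$ for all $\sigma\in[0,1]$. Then*
$$s_q\le\frac\pi4s_p+\big(4\,e(p,q)\,\mathbb E\|V-\mathbb EV\|^4\big)^{1/4}.$$

Thus a best fit with a free output scale, whose errors reveal the branch, retains at most about $\pi^2/16\approx62\%$ of the data variance. The same constant appears when the model contains the truth.

**Theorem 4.2 (Landscape).** *Let $\mathcal Q$ be any family of centered laws with $s_q=1$ and Poincaré constant $\kappa>0$, and let $p\in\mathcal Q$. Put $\sigma_*=\frac12\sup_{q\in\mathcal Q}L(p,q)$. Then $\sigma_*\le\pi/4$, with equality if $p$ is Gaussian. For $0\le\sigma<1$,*
$$0\le1-\sigma_*^2+(\sigma-\sigma_*)^2-\inf_{q\in\mathcal Q}\mathrm{ZFD}(p,q^\sigma)\le\frac{144\sqrt\kappa}{1-\sigma}.\tag{4}$$
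*Moreover, there is $q_0\in\mathcal Q$ with the following property. Along every $W_2$-continuous path from $q_0^{\sigma_*}$ to $p$ in the model $\{q^\sigma:q\in\mathcal Q,\ \sigma\ge0\}$, the value $\mathrm{ZFD}(p,\cdot)$ rises above its starting value by at least*
$$(1-\pi/4)^2-147\kappa^{1/4}.$$

The proofs are in Appendix A.6. For example, centered $O(1)$-Lipschitz images of a standard Gaussian with total variance of order $d$ have $\kappa=O(1/d)$ after normalization. For Gaussians the error is much smaller, whatever the spectrum.

**Proposition 4.2 (Gaussian data).** *Let $p$ be a nondegenerate Gaussian on $\mathbb R^d$, let $0<\sigma<1$, and put $\beta=(1-\sigma^2)/(1+\sigma^2)$. Then*
$$0\le1+\sigma^2-\frac\pi2\sigma-\frac{\mathrm{ZFD}(p,p^\sigma)}{s_p^2}\le\frac{2\sqrt\pi\,(1+\sigma^2)}{(\beta^2d)^{3/2}}.$$

At $d=3\times64\times64$, the image size used by Wang et al. (2026b), this gives
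$$\mathrm{ZFD}(p,p^{0.7})<0.391\,s_p^2<0.392\,s_p^2<\mathrm{ZFD}(p,p^{0.9}).$$
A 30% error in scale scores better than a 10% error.

Noise and time weighting do not remove the reversal. Draw $(a,b,\chi)$ from a fixed law on nonnegative triples, normalized so that $a^2+b^2+\chi^2=1$. Let the state consist of this triple and either $aX+bY+\chi G$ or $bX+aY+\chi G$, according to $B$. Here $G\sim\mathcal N(0,I)$ is independent noise.

**Proposition 4.3 (Other schedules).** *If $\mathbb P(a\ne b)>0$, there are $0<\sigma_1<\sigma_2<1$ and $c'>0$ such that, for $p=\mathcal N(0,I)$ and all large $d$,*
$$D(p,p^{\sigma_2})\ge D(p,p^{\sigma_1})+c'd.$$

Both propositions are proved in Appendix A.7.

## 5 Conclusion

No zero-flow regression of the displacement can dominate the squared Wasserstein distance and remain comparable to it on Gaussians, uniformly in dimension. In ZFD the state reveals the branch, and the resulting objective rewards shrinkage. This matters when the value of the discrepancy is used to rank or fit models. It does not affect the validity of the two-sample test built on it.

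Our results concern the population regression, and a restricted network may fail to decode the branch. The constants in Theorem 3.1 are far from practical, its exponents are not optimized, and its covariance is not explicit. The best trade-off between its two alternatives remains open.

## References

- Arjovsky, M. and Bottou, L. (2017). Towards principled methods for training generative adversarial networks. *ICLR*.
- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
- Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*.
- English, E., Fukumizu, K. and Suzuki, T. (2026). Two-sample testing via generative processes. arXiv:2610.08277.
- Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.
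- Helbling, A., Gutierrez Hernandez, S., Hoover, B., Chau, D. H. and Ram, P. (2026). What time is it? How data geometry makes time conditioning optional for flow matching. arXiv:2605.08344.
- Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow matching for generative modeling. *ICLR*.
- Liu, X., Gong, C. and Liu, Q. (2022). Flow straight and fast: Learning to generate and transfer data with rectified flow. arXiv:2209.03003.
- Mikulincer, D. and Piana, A. (2024). Stochastic localization with non-Gaussian tilts and applications to tensor Ising models. arXiv:2412.12720.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- Shlenskii, D., Gushchin, N., Novitskiy, L., Dylov, D. V. and Korotin, A. (2026). Midpoint generative models. arXiv:2605.29920.
- Wang, Y., Wang, L., Liu, S. and Suzuki, T. (2026a). Zero-flow encoders. *ICML*. arXiv:2602.00797.
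- Wang, Y., Wang, L., Liu, S. and Suzuki, T. (2026b). Zero-flow two-sample tests. arXiv:2607.21542.
- Wang, L., Wang, Y., Liu, S. and Suzuki, T. (2026c). Zero flux: Flow-based comparison of high-dimensional discrete distributions. arXiv:2610.01472.
- Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Let $N=e^{\eta d}$. Keep each cube independently with probability $1/N$, and let $A$ be the union of the kept cubes. Write $\mathbf E$ for expectation over $A$. Set
$$F=N\mathbf 1_A,\qquad Z_A=\int F\,d\gamma_H,\qquad p_A=F\gamma_H/Z_A.$$
The density of $\gamma_H$ is at most one, so each cube has mass at most $10^{-d}$. Hence $\mathbf EZ_A=1$ and $\operatorname{Var}Z_A\le N10^{-d}$.

**The distance is large.** Let $n(y)$ count the cubes within distance $2\varepsilon\sqrt d$ of $y$. Put $s=(80/\eta)^2$, so that $4s\varepsilon^2=\eta/4$. Then
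$$n(y)\le e^{4s\varepsilon^2d}\prod_{i=1}^d\psi(y_i),\qquad \psi(u)=\sum_{\mathcal I}e^{-s\operatorname{dist}(u,\mathcal I)^2},$$
where $\mathcal I$ ranges over the grid intervals.

The function $\psi-1$ is nonnegative, has period $1/10$, and has integral $\sqrt{\pi/s}$ over a period. The $1/10$-periodization of a unimodal density $f$ is at most $10+\max f$, which is below $11$ for a Gaussian of variance $2/3$. Under any such Gaussian, $\psi$ therefore has mean at most $1+11\sqrt{\pi/s}\le e^{\eta/4}$.

Since $\Sigma\succeq\frac23I$, we can write $Y=Y'+\sqrt{2/3}\,G$ with $G$ standard Gaussian and independent of $Y'$. Conditioning on $Y'$ gives $\mathbb E_Hn(Y)\le e^{\eta d/2}$. A union bound over cubes then gives
$$\mathbf E\,\gamma_H\{y:\operatorname{dist}(y,A)<2\varepsilon\sqrt d\}\le e^{-\eta d/2}.$$
For large $d$, with probability at least $1/2$, this set has measure at most $1/2$ and $Z_A\ge1/2$. Call such $A$ good. For good $A$,
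$$W_1(p_A,\gamma_H)\ge\mathbb E_H\operatorname{dist}(Y,A)\ge\varepsilon\sqrt d.$$

**The discrepancy is small.** The regression function for the pair $(p_A,\gamma_H)$ is
$$g_A(S)=\frac{\mathbb E_H[VF(X)\mid S]}{\mathbb E_H[F(X)\mid S]},$$
with $0/0=0$. Let $M_k=\mathbf E\,\mathbb E_H[F(X)\|g_A(S)\|^k]$. Then $M_2=\mathbf E[Z_AD(p_A,\gamma_H)]$. Jensen's inequality and (3) give $M_4\le48d^2$.

To bound $M_1$, put $a_U=\mathbb E_H[V\mathbf 1_{X\in U}\mid S]$ and $b_U=\mathbb P_H(X\in U\mid S)$. Let $F_U$ be the value of $F$ on $U$. The zero-flow property gives $\sum_Ua_U=0$, so
$$M_1=\mathbb E_H\,\mathbf E\Big\|\sum_U(F_U-1)a_U\Big\|.$$
Let $h=\mathbb P_H(\pi_H\ge N^{-2})$. Since $\mathbf E|F_U-1|\le2$, the cubes with $b_U\ge N^{-2}$ contribute at most
$$2\,\mathbb E_H\big[\|V\|\mathbf 1\{\pi_H\ge N^{-2}\}\big]\le4\sqrt{dh}.$$
For the other cubes, use independence of the $F_U$ and $\|a_U\|^2\le b_U\mathbb E_H[\|V\|^2\mathbf 1_{X\in U}\mid S]$:
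$$\mathbf E\Big\|\sum_{b_U<N^{-2}}(F_U-1)a_U\Big\|^2\le N\sum_{b_U<N^{-2}}\|a_U\|^2\le\frac{\mathbb E_H[\|V\|^2\mid S]}N.$$
They contribute at most $2\sqrt{d/N}$. Thus $M_1^2\le20d(h+1/N)$, and Hölder's inequality gives
$$M_2\le M_1^{2/3}M_4^{1/3}\le10d\,(h+1/N)^{1/3}.$$
Good sets have probability at least $1/2$ and satisfy $Z_A\ge1/2$. So one of them has $D(p_A,\gamma_H)\le4M_2$. ∎

### A.2 Proof of Lemma 3.2

Gradients and Laplacians are taken in $H$, on the symmetric matrices with the Frobenius inner product.

**A generator adapted to Gaussian pairs.** The density of $(X,Y)$ is
$$\rho_H=(2\pi)^{-d}\det(H)\,e^{-\langle H,T\rangle/2},\qquad\text{so}\qquad\nabla\rho_H=(\Sigma-T/2)\rho_H.$$
Put $\tau=\operatorname{tr}\Sigma$ and
$$\xi=(\|X\|^2-\tau)^2+(\|Y\|^2-\tau)^2+2\langle X,Y\rangle^2.$$
Then $\xi\ge0$ and $\mathbb E_H\xi=6\operatorname{tr}\Sigma^2\le24d$. Also $\|T\|_F^2=\xi+2\tau\operatorname{tr}T-2\tau^2$. Up to terms depending only on $H$,
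$$\frac{\Delta\rho_H}{\rho_H}\equiv\|\Sigma-T/2\|_F^2\equiv\frac\xi4+\frac12\langle b(H),T\rangle,\qquad b(H):=\tau I-2\Sigma.$$
The drift in $\mathcal L=\Delta+\langle b(H),\nabla\rangle$ cancels the last term. The identity $\int\mathcal L\rho_H\,dx\,dy=0$ fixes the constant, and we obtain
$$\mathcal L\rho_H=\tfrac14(\xi-\mathbb E_H\xi)\rho_H.\tag{5}$$

**A differential inequality.** Let $\ell_H=\rho_H/\rho_I$, and set $a=\mathbb E_I[\ell_H\mid S,[X]]$ and $m=\mathbb E_I[\ell_H\mid S]$. The design does not depend on $H$, so Bayes' rule gives $\pi_H=\pi_Ia/m$. Therefore
$$\Phi(H)=\mathbb E_I[\pi_I^\alpha f],\qquad f=a^{1+\alpha}m^{-\alpha}.$$

We may differentiate under this expectation. Almost surely, $a$ and $m$ are smooth and positive on $\{H\succ0\}$, being $\det H$ times Laplace transforms that are finite at every $I/k$, $k\in\mathbb N$. Each derivative of $\pi_I^\alpha f$ equals $\pi_H^\alpha a$ times a polynomial in the $\mathbb P_H$-conditional moments of $T$, with coefficients smooth in $H$. By the Hölder and Jensen inequalities, its $L^1(\mathbb P_I)$ norm is locally bounded in $H$. The Sobolev embedding $W^{k,1}\subset C^2$, for large $k$, then makes the local $C^2$ norm of $\pi_I^\alpha f$ integrable.

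The chain rule gives
$$\frac{\mathcal Lf}f=(1+\alpha)\frac{\mathcal La}a-\alpha\frac{\mathcal Lm}m+\alpha(1+\alpha)\Big\|\frac{\nabla a}a-\frac{\nabla m}m\Big\|_F^2.$$
Here $\nabla a/a=\Sigma-\frac12\mathbb E_H[T\mid S,[X]]$. By (5), $4\mathcal La/a=\mathbb E_H[\xi\mid S,[X]]-\mathbb E_H\xi$. The same formulas hold for $m$ with conditioning on $S$ alone. Hence
$$4\mathcal L\Phi=\alpha(1+\alpha)J+(1+\alpha)\mathbb E_H[\pi_H^\alpha\xi]-\alpha\,\mathbb E_H\big[\pi_H^\alpha\,\mathbb E_H[\xi\mid S]\big]-\Phi\,\mathbb E_H\xi.$$
Using $\xi\ge0$, $\pi_H\le1$ and $\alpha\le\Phi$, we find
$$4\mathcal L\Phi\ge\alpha J-48d\,\Phi\qquad\text{on }\mathcal H.\tag{6}$$

**The function $\Phi$ cannot grow quickly everywhere.** Let $W$ be standard Brownian motion on the symmetric matrices. Solve
$$dH_u=b(H_u)\,du+\sqrt2\,dW_u,\qquad H_0=I.$$
Let $\zeta$ be the minimum of $u_0=1/(1024d)$ and the hitting time of $\partial\mathcal H$.

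On $\mathcal H$ we have $\|b\|_{\rm op}\le2d$. So $\zeta<u_0$ requires $\sup_{u\le u_0}\sqrt2\|W_u\|_{\rm op}\ge1/4$. Take a $1/4$-net of the unit sphere with at most $9^d$ points. Then $\|W_u\|_{\rm op}\le2\max_v|v^\top W_uv|$ over the net, and each $v^\top W_uv$ is a standard Brownian motion. The reflection principle gives
$$\mathbb P(\zeta<u_0)\le2\cdot9^de^{-1/(256u_0)}=2\cdot9^de^{-4d}\le e^{-d}.$$

Put $r=u_0^{-1}\log(3/\phi)$. If $\mathcal L\Phi\ge r\Phi$ throughout $\mathcal H$, then Itô's formula and $\Phi\le1$ give
$$\phi\le\Phi(I)\le\mathbb E\big[e^{-r\zeta}\Phi(H_\zeta)\big]\le e^{-ru_0}+e^{-d}\le2\phi/3,$$
a contradiction. So $\mathcal L\Phi<r\Phi$ at some $H\in\mathcal H$. At that point, (6) gives
$$\alpha J\le(4r+48d)\Phi\le4200\,d\log(3/\phi)\,\Phi.\qquad∎$$

### A.3 Proof of Lemma 3.3

Let $\|u\|=r:=\beta/32$ and $\theta=2\Sigma u$, so that $\|\theta\|\le1$. The shifted pair has likelihood ratio
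$$\Lambda=e^{\langle u,V\rangle-v/2},\qquad v=2u^\top\Sigma u\le4r^2,$$
with respect to $\mathbb P_H$. Moreover, $\mathbb E_H(\Lambda-1-\langle u,V\rangle)^2=e^v-1-v\le v^2$.

Bound the $L^2$ norm of the regression function from below by its $L^1$ norm. Since $\mathbb E_H[V\mid S]=0$, Cauchy–Schwarz and (3) give
$$\sqrt D\ge\mathbb E_H\big\|\mathbb E_H[V\Lambda\mid S]\big\|\ge\mathbb E_H\|Qu\|-8r^2\sqrt d.$$

Now take $u$ uniform on the sphere of radius $r$. Then $\mathbb E_u\|Qu\|^2=r^2\|Q\|_F^2/d$ and $\mathbb E_u\|Qu\|^4\le3(\mathbb E_u\|Qu\|^2)^2$. Hölder's inequality gives $\mathbb E_u\|Qu\|\ge r\|Q\|_F/\sqrt{3d}$. So some $u$ satisfies
$$\sqrt D\ge\sqrt d\,(r\beta/2-8r^2)=\beta^2\sqrt d/128.\qquad∎$$

### A.4 Proofs of Theorem 3.1 and Corollary 3.1

**Theorem 3.1.** Suppose (i) fails. Put
$$h=\tfrac12(\delta/40)^3,\qquad\phi=h^2,\qquad\alpha=\frac{\log(1/h)}{2\eta d}.$$
For $C$ large, the condition $d\ge C\delta^{-12}$ ensures that Lemma 3.1 applies, that $e^{-\eta d}\le h$, and that $\phi\ge\max(\alpha,3e^{-d})$.

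By Lemma 3.1, $\mathbb P_H(\pi_H\ge e^{-2\eta d})\ge h$ for every $H\in\mathcal H$. On this event $\pi_H^\alpha\ge h$, so $\Phi\ge\phi$ throughout $\mathcal H$. Since $\log(3/\phi)\le3\log(1/h)$, Lemma 3.2 provides an $H$ with
$$J\le25200\,\eta\,d^2\Phi\le(d/450)^2\,\Phi.\tag{7}$$
We work under this $\mathbb P_H$. All implicit constants below are absolute.

Let $\mathcal E$ be the event that $\|V\|^2\le9d$ and $\langle-V,X\rangle\ge d/2$. The first variable has mean at most $4d$, the second has mean at least $2d/3$, and both have variance $O(d)$. Hence $\mathbb P_H(\mathcal E^c)=O(1/d)$.

The point $\bar X=\mathbb E_H[X\mid S,[X]]$ lies within $\sqrt d/10$ of $X$, and $\mathbb E_H[T\mid S,[X]]\succeq\bar X\bar X^\top$. On $\mathcal E$ we therefore have
$$V^\top\mathbb E_H[T\mid S,[X]]\,V\ge\langle V,\bar X\rangle^2\ge(d/2-3d/10)^2=d^2/25.$$
Write $\bar T=\mathbb E_H[T\mid S]\succeq0$. By Cauchy–Schwarz and (7),
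$$\begin{aligned}\mathbb E_H[V^\top\bar TV]&\ge\mathbb E_H[\pi_H^\alpha\mathbf 1_{\mathcal E}V^\top\bar TV]\\&\ge\frac{d^2}{25}\big(\Phi-\mathbb P_H(\mathcal E^c)\big)-9d\sqrt{\Phi J}\ \ge\ \frac{\phi d^2}{50}-O(d).\end{aligned}$$

For an upper bound, note that $\operatorname{tr}T$ has mean at most $4d$ and variance $O(d)$. Also $\mathbb E_H\|Q\|_F^2\le48d^2$ by (3). Thus
$$\mathbb E_H[V^\top\bar TV]=\mathbb E_H\langle Q,T\rangle\le\mathbb E_H\big[\|Q\|_F\operatorname{tr}T\big]\le4d\,\mathbb E_H\|Q\|_F+O(d^{3/2}).$$
Together these give $\mathbb E_H\|Q\|_F\ge\phi d/200-O(\sqrt d)$. Since $\phi$ is a constant multiple of $\delta^6$, this is at least $\phi d/400$ when $C$ is large. Lemma 3.3 with $\beta=\phi/400$ gives (ii). ∎

**Corollary 3.1.** Take $\delta=\varepsilon^2/(2\lambda)$, which rules out (i). If $d\ge C\delta^{-12}$, use (ii). Otherwise, any unit shift has $D\ge1/\lambda\ge d\delta^{12}/(C\lambda)$. This proves the first claim.

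For the second, let $p'$ be a translate of $p$ by a vector of length $\sqrt d$. Put $u=c_\lambda/10$ and $q'=(1-u)p+up'$. Comparing means gives $W_1(p,q')\ge u\sqrt d$. Adding the mixture label to the state can only increase the squared norm of the regression, so
$$D(p,q')\le(1-u)D(p,p)+uD(p,p')\le5ud\le D(p,q)/2.\qquad∎$$

### A.5 Proofs of Lemma 4.1 and Proposition 4.1

**Lemma 4.1.** We have $V=(Y-Z_t)/(1-t)$. The substitution $u=t/(1-t)$ gives
$$L(p,q)=\int_0^\infty\mathbb E\big\|Y-\mathbb E[Y\mid X+uY]\big\|^2\,du.$$
This is unchanged by translating either law, so center both. Replacing $Y$ by $\sigma Y$ and rescaling $u$ gives $L(p,q^\sigma)=\sigma L(p,q)$. The formula for $\mathcal A$ follows.

If $s_ps_q=0$, the integrand vanishes. Otherwise, the best scalar multiple of $X+uY$ predicts $Y$ with mean squared error $s_p^2s_q^2/(s_p^2+u^2s_q^2)$. This integrates to $\frac\pi2s_ps_q$. For Gaussians with proportional covariances, that predictor is the conditional mean. ∎

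**The value of knowing the branch.** Consider any state $S$ and binary variable $B$, and let $e$ be the Bayes error for guessing $B$ from $S$. Put
$$V_0=V-\mathbb EV,\qquad\omega_j=\mathbb P(B=j\mid S),\qquad\mathbf u_j=\mathbb E[V_0\mid S,B=j].$$
By orthogonality and Jensen's inequality,
$$\begin{aligned}R&:=\mathbb E\|\mathbb E[V\mid S,B]\|^2-\mathbb E\|\mathbb E[V\mid S]\|^2=\mathbb E\big[\omega_0\omega_1\|\mathbf u_0-\mathbf u_1\|^2\big]\\&\le2\,\mathbb E\big[\omega_{1-B}\|\mathbf u_B\|^2\big]\le2\,\mathbb E\big[\omega_{1-B}\|V_0\|^2\big].\end{aligned}\tag{8}$$
We have $\mathbb E\omega_{1-B}^2=\mathbb E[\omega_0\omega_1]\le e$ and $\mathbb E\omega_{1-B}\le2e$. Apply either Cauchy–Schwarz or the bound $\|V_0\|^2\le2(\mathbb E\|V_0\|)^2+2(\|V_0\|-\mathbb E\|V_0\|)^2$. This gives
$$R\le2\sqrt{e\,\mathbb E\|V_0\|^4}\qquad\text{and}\qquad R\le8e\,(s_p^2+s_q^2)+4\operatorname{Var}\|V_0\|.\tag{9}$$
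For $S=(\widetilde Z_t,t)$ we have $R=\mathcal A-\mathrm{ZFD}\ge0$.

**Proposition 4.1.** Put $r=\sqrt\kappa/|s_p-s_q|$. Since $R\le s_p^2+s_q^2$, we may assume $r\le1$.

Fix $t$ and set $w=1-2t$. Label $p_t$ and $p_{1-t}$ as $\mu$ and $\nu$, with $s_\mu\ge s_\nu$. Both have Poincaré constant $\kappa$ by tensorization. We have $s_\mu^2-s_\nu^2=w|s_p^2-s_q^2|$ and $s_\mu+s_\nu\le s_p+s_q$. Hence
$$\Gamma:=s_\mu-s_\nu\ge w|s_p-s_q|.$$

The 1-Lipschitz function $\|z-m_\nu\|$ has variance at most $\kappa$ under both laws. Its mean is at most $s_\nu$ under $\nu$ and at least $s_\mu-\sqrt\kappa$ under $\mu$. If $\Gamma\ge2\sqrt\kappa$, thresholding halfway between the means has error at most $16\kappa/\Gamma^2$ by Chebyshev's inequality. For smaller $\Gamma$ this bound is trivial. Since $w$ is uniform on $[0,1]$,
$$e\le\int_0^1\min(1,16r^2/w^2)\,dw\le8r.$$
Finally, $\operatorname{Var}\|V_0\|\le2\kappa\le2r(s_p^2+s_q^2)$. The second bound in (9) gives $R\le72r(s_p^2+s_q^2)$. ∎

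### A.6 Proofs of Theorems 4.1 and 4.2

**Theorem 4.1.** Assume $s_q>0$ and put $\sigma_0=L(p,q)/(2s_q^2)$. By Lemma 4.1, $\sigma_0s_q\le\frac\pi4s_p$, and $\mathcal A(p,q^\sigma)$ is a constant plus $s_q^2(\sigma-\sigma_0)^2$. If $\sigma_0\ge1$ we are done. Otherwise,
$$\mathcal A(p,q)-R=\mathrm{ZFD}(p,q)\le\mathrm{ZFD}(p,q^{\sigma_0})\le\mathcal A(p,q)-s_q^2(1-\sigma_0)^2.$$
So $s_q\le\sigma_0s_q+\sqrt R$, and the first bound in (9) finishes the proof. ∎

**Theorem 4.2.** Lemma 4.1 gives the claims about $\sigma_*$, together with
$$\inf_{q\in\mathcal Q}\mathcal A(p,q^\sigma)=1-\sigma_*^2+(\sigma-\sigma_*)^2.$$
For $\sigma<1$, the law $q^\sigma$ has Poincaré constant $\kappa$. Proposition 4.1 therefore gives (4).

Put $x=\kappa^{1/4}$. The last claim is trivial unless $x<1-\pi/4$. Choose $q_0$ with $\mathrm{ZFD}(p,q_0^{\sigma_*})\le1-\sigma_*^2+x$. The scale is $W_2$-continuous, so every path to $p$ passes through scale $1-x$. There, (4) bounds ZFD from below by $1-\sigma_*^2+(1-\sigma_*)^2-146x$. Subtract, and use $\sigma_*\le\pi/4$. ∎

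### A.7 Proofs of Propositions 4.2 and 4.3

**Proposition 4.2.** Translate so that $p=\mathcal N(0,\Sigma_0)$, and set $w=1-2t$. The two branches have laws $\mathcal N(0,c_\pm\Sigma_0)$ and velocities $z\mapsto k_\pm z$, where
$$c_\pm=\frac{1+\sigma^2}4(1+w^2\pm2\beta w),\qquad k_\pm=-\frac{2(\beta\pm w)}{1+w^2\pm2\beta w}.$$
Let $P=(1+w^2)^2-4\beta^2w^2$. Then
$$k_--k_+=\frac{4w(1+w^2-2\beta^2)}P,\qquad(1+w^2-2\beta^2)^2=P-4\beta^2(1-\beta^2)\le P.$$
Hence $(k_--k_+)^2\le16w^2/P$.

The function $\sqrt{p_tp_{1-t}}$ is a multiple of the centered Gaussian density with covariance $\frac{(1+\sigma^2)P}{4(1+w^2)}\Sigma_0$. The multiple is $(P/(1+w^2)^2)^{d/4}\le e^{-d\beta^2w^2/4}$. By the identity in (8), the contribution to $R$ at time $t$ is
$$\begin{aligned}\int\frac{p_tp_{1-t}}{2(p_t+p_{1-t})}(k_--k_+)^2\|z\|^2\,dz&\le\frac{4w^2}P\int\sqrt{p_tp_{1-t}}\,\|z\|^2\,dz\\&\le(1+\sigma^2)s_p^2\,w^2e^{-d\beta^2w^2/4}.\end{aligned}$$
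Integrating over $w>0$ gives $R\le2\sqrt\pi(1+\sigma^2)s_p^2(\beta^2d)^{-3/2}$. Lemma 4.1 gives $\mathcal A(p,p^\sigma)=(1+\sigma^2-\frac\pi2\sigma)s_p^2$. ∎

**Proposition 4.3.** With the branch revealed, the discrepancy between $p$ and $p^\sigma$ is $d\,\Psi(\sigma)$, where
$$\Psi(\sigma)=\frac12\,\mathbb E\left[\frac{(b\sigma^2-a)^2}{a^2+b^2\sigma^2+\chi^2}+\frac{(a\sigma^2-b)^2}{b^2+a^2\sigma^2+\chi^2}\right].$$

Fix $\sigma\in(0,1)$ and condition on $(a,b,\chi)$. If $a=b$, the branches coincide and $R=0$. If $a\ne b$, the branches are isotropic Gaussians with different variances. The law of large numbers then gives $e\to0$ as $d\to\infty$, and (9) gives $R=o(d)$. Since $R\le2d$, dominated convergence shows that $D(p,p^\sigma)/d\to\Psi(\sigma)$.

Near $\sigma=1$ the denominators are bounded away from zero, so we may differentiate under the expectation:
$$\Psi'(1)=\mathbb E\big[(a-b)^2(1+\chi^2)\big]>0.$$
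Thus $\Psi$ is strictly increasing near $1$. Choose $\sigma_1<\sigma_2<1$ in this range, and take $c'=\frac12(\Psi(\sigma_2)-\Psi(\sigma_1))$. ∎
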